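# The Cost of Boolean Probability Bounds in Probabilistic Constrained Programming with Normal Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa proposed replacing a joint probabilistic constraint on $r$ inequalities by linear programming bounds that use at most $m$ of them at a time. We study the worst-case factor by which this changes the optimum value, for homogeneous problems with centered normal right-hand side and a fixed probability level above $1/2$. For the safe approximation the factor has order $\sqrt{\log r}$, as for Boole's inequality, whenever $m\le r^{1/2-\delta}$ with $\delta>0$ fixed. For the relaxation it has order $\sqrt{\log r/\log(m+1)}$. Our main result concerns a stronger scheme that observes the inequalities at $K$ common multiples of their thresholds. For fixed $m\ge2$ and $K\ge1$, the worst-case factor of its safe approximation has exact order $(\log r)^{1/(2K)}$. Hunter's bound attains this order, and no bound of higher fixed order improves it.

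## 1 Introduction

We consider the probabilistic constrained problem

$$
\min c^Tx\quad\text{subject to}\quad P(Tx\ge\xi)\ge p,\quad x\ge0. \tag{1.1}
$$

Here $c>0$, and $\xi$ is a centered normal vector with $r\ge3$ components of positive variance. Its covariance matrix may be singular. The level $p\in(1/2,1)$ is fixed throughout. Since $\xi$ is centered, $Tx$ is a vector of safety margins, and the optimum value is their cost.

Prékopa (1998) proposed replacing the probability in (1.1) by a lower or upper bound computed from joint probabilities of at most $m$ events. He used binomial moment problems and the scheme of Boole (1854) and Hailperin (1965). He also showed that the bound of Hunter (1976) corresponds to a dual feasible basis of the Boolean problem with $m=2$. A lower bound gives a safe approximation of (1.1), and an upper bound gives a relaxation. His relation (4.3) orders the resulting optimum values but does not estimate their distance.

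For arbitrary events, Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996) studied how well intersections of small order determine the probability of a union. Their examples do not settle our question, because the events must come from a normal vector and the error must persist when the margins are enlarged. Deo and Murthy (2025) studied the optimum value of the first order approximation as $p\to1$ in fixed dimension. Kaski, Mannila and Mohapatra (2026) proved that computing sharp union bounds is NP-hard. We know of no earlier lower bound on the growth with $r$ of the loss in (1.1) for $m\ge2$.

Section 2 defines the schemes. Section 3 shows that, for Prékopa's safe approximation, raising the order from $1$ to $r^{1/2-\delta}$ gains only a constant factor in the worst case. Section 4 shows that it does help to evaluate Hunter's bound at a point $y\le Tx$. If the ratios $y_i/T_ix$ take $K$ values, the loss is $O(K(\log r)^{1/(2K)})$. This is an application of Talagrand's majorizing measure theorem.

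Section 5 contains the main result. For fixed $m$ and $K$, no valid bound based on $m$-variate probabilities at $K$ common levels has a loss of smaller order, even if the levels are chosen for the given problem. In this sense, chaining in $K$ steps is optimal among all inclusion–exclusion arguments of bounded order that use $K$ levels.

## 2 Bounding Schemes and Their Losses

From now on $c$ and $C$ denote positive constants depending only on $p$, which may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $F(z)=P(\xi\le z)$.

Let $\Theta$ be a finite set of real numbers containing $1$. We call its elements *levels*. The thresholds $\theta z_i$, $\theta\in\Theta$, divide the $i$th axis into left-open, right-closed *cells*. A *pattern* $\omega$ specifies one cell on each axis. It is *violating* if, for some $i$, its $i$th cell lies above $z_i$. Consider the linear programs

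$$
\begin{gathered}
\min\ (\max)\sum_{\omega\text{ not violating}}v_\omega\\
\text{subject to}\\
\sum_{\omega:\ \omega_I=\eta}v_\omega=P(\xi_I\text{ has pattern }\eta)\quad\text{for all }|I|\le m\text{ and all }\eta,\\
v\ge0.
\end{gathered}\tag{2.1}
$$

For $\Theta=\{1\}$ these are the Boolean problems of order $m$, and we denote the maximum by $U_m(z)$. Let $L_{m,K}(z)$ be the supremum of the minimum over all $\Theta$ with $|\Theta|\le K$. Then $L_{m,K}\le F\le U_m$.

The safe approximation of (1.1) imposes $L_{m,K}(Tx)\ge p$, and the relaxation imposes $U_m(Tx)\ge p$. For $K=1$, the former is the intended meaning of Prékopa's problem (4.1). (If $v$ is merely added to the decision variables, the feasible $x$ are those of the relaxation.) We define the losses

$$
\begin{aligned}
\rho(r,m,K)&=\sup_{\xi,\,z:\ F(z)\ge p}\ \inf\{\lambda>0: L_{m,K}(\lambda z)\ge p\},\\
\rho^*(r,m)&=\sup_{\xi,\,z:\ U_m(z)\ge p}\ \inf\{\lambda>0: F(\lambda z)\ge p\}.
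\end{aligned}
$$

Both are at least $1$. They are exactly the worst ratios of the safe to the true optimum value, and of the true to the relaxed one. Indeed, any feasible $x$ can be multiplied by $\lambda$, and conversely one can take a single variable with $T=z$.

Every universally valid lower bound computed from the data in (2.1) is at most $L_{m,K}$. Our lower bounds on $\rho$ therefore also cover the univariate and multivariate binomial moment problems of total order $m$.

A function is *$m$-local* if it is a sum of functions of at most $m$ coordinates each. A *majorant* is a nonnegative $m$-local function $V$ of the pattern that is at least $1$ on violating patterns. By linear programming duality,

$$
1-\text{minimum in (2.1)}=\min\{\mathbb EV: V\text{ is a majorant}\}. \tag{2.2}
$$

Similarly, $U_m(z)$ is the least expectation of a nonnegative $m$-local function that is at least $1$ on the nonviolating pattern.

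We use the following standard facts (see Ledoux and Talagrand (1991), Chapter 3). If $M$ is the maximum of $n$ jointly normal centered variables with variances at most $\sigma^2$, then for $s\ge0$

$$
\mathbb EM\le\sigma\sqrt{2\log n},\qquad |\mathbb EM-\operatorname{med}M|\le\sigma,\qquad P(M>\operatorname{med}M+s)\le e^{-s^2/(2\sigma^2)}. \tag{2.3}
$$

If their mutual $L^2$ distances are at least $\varepsilon$, Sudakov's inequality gives $\mathbb EM\ge c\varepsilon\sqrt{\log n}$. Note also that $P(\xi_i\le z_i)\ge p$ implies $z_i>0$ and $\operatorname{Var}(\xi_i/z_i)\le C$.

Finally, Markov's inequality for polynomials says that, on an interval of length $\ell$, a polynomial $q$ of degree at most $m$ satisfies $\|q'\|_\infty\le 2m^2\|q\|_\infty/\ell$.

## 3 The Loss of the Boolean Scheme with One Level

**Theorem 3.1** *For $1\le m\le r$,*

$$
c\sqrt{\log\Big(2+\frac r{m^2\log r}\Big)}\le\rho(r,m,1)\le C\sqrt{\log\Big(2+\frac r{m^2}\Big)}, \tag{3.1}
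$$

$$
c\sqrt{\frac{\log r}{\log(m+1)}}\le\rho^*(r,m)\le C\sqrt{\frac{\log r}{\log(m+1)}}. \tag{3.2}
$$

The lower bounds use equicorrelated vectors. The idea of symmetrizing and then applying Markov's inequality is classical; see Nisan and Szegedy (1994). The polynomial in step (4) is that of Linial and Nisan (1990).

**Proof of Theorem 3.1:** There are five steps.

(1) *A derivative estimate.* Put $\chi(w)=\min(4m^2,1/w)$. Let $q\ge0$ be a polynomial of degree at most $m$ on $[0,1]$, and let $\bar q(w)=w^{-1}\int_0^wq$.

For $w\ge1/(4m^2)$ we have $\bar q(w)\le\int_0^1q\chi$. On the remaining interval, Markov's inequality shows that $\bar q$ varies by at most $\|\bar q\|_\infty/2$. Hence $\|\bar q\|_\infty\le2\int_0^1q\chi$. Since $q'=2\bar q'+w\bar q''$, the same inequality gives

$$
|q'(w)|\le16m^2\int_0^1q\chi,\qquad 0\le w\le m^{-2}. \tag{3.3}
$$

Let $\xi_i=ag_0+g_i$, where $a\ge2$ and the $g_i$ are independent standard normal variables, and let $z=b\mathbf 1$. Given $g_0$, the violations are independent, each with probability $W=\Phi(ag_0-b)$. At $w=\Phi(y)$ the density of $W$ is

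$$
a^{-1}e^{y^2/2-(y+b)^2/(2a^2)}\ \ge\ a^{-1}e^{-b^2/a^2}e^{(1-2/a^2)y^2/2}.
$$

From $\Phi(y)\ge\varphi(y)/(1+|y|)$ and $1+|y|\le2ae^{y^2/(2a^2)}$ we get $e^{(1+1/a^2)y^2/2}\ge\chi(w)/(6a)$. Raise this to the power $1-3/(a^2+1)$ and use $1\le\chi\le4m^2$. It follows that the density is at least $\kappa\chi$, where

$$
\kappa=(6a^2)^{-1}e^{-b^2/a^2}(4m^2)^{-3/a^2}.
$$

Now let $V\ge0$ be $m$-local, and let $q(w)$ be its expectation under independent violations of probability $w$. Then $q$ has degree at most $m$, and $\mathbb EV=\mathbb Eq(W)\ge\kappa\int_0^1 q\chi$. By (3.3),

$$
|q'(w)|\le16m^2\,\mathbb EV/\kappa,\qquad0\le w\le m^{-2}. \tag{3.4}
$$

(2) *The lower bound in (3.1).* Since $\rho\ge1$, we may assume that $r/(m^2\log r)$ is large. Take $a^2=\log r$. Then $\kappa\ge480m^2/r$ whenever

$$
0<b\le a\sqrt{\log\frac r{2880e^3m^2\log r}}.
$$

Suppose that for such a $b$ some majorant has $\mathbb EV\le1/2$. On $[3/r,1]$ we have $q(w)\ge1-(1-w)^r\ge0.95$. By (3.4), $q\ge0.9$ on all of $[0,1]$, a contradiction. Thus $L_{m,1}(b\mathbf1)<1/2$ throughout this range of $b$. On the other hand, $\mathbb E\max_i\xi_i\le\sqrt2\,a$, so $F(Ca\mathbf1)\ge p$ by (2.3).

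(3) *The lower bound in (3.2).* Take $a=2$, $s=\Phi^{-1}(\sqrt p)$ and $\delta=\Phi(2s-b)$. Then $P(W\le\delta)=\sqrt p$, and $\delta\le e^{-b^2/3}$ for $b\ge12s$. For $b=C\sqrt{\log(m+1)}$ with $C$ large, we therefore have $\delta\le m^{-2}$ and $16m^2\delta/\kappa\le1-\sqrt p$.

If $U_m(b\mathbf1)<p$, there is an $m$-local $V\ge0$ with $q(0)\ge1$ and $\mathbb EV<p$. By (3.4), $q\ge\sqrt p$ on $[0,\delta]$, which gives $\mathbb EV\ge p$. Hence $U_m(b\mathbf1)\ge p$. But Sudakov's inequality and (2.3) show that $F(t\mathbf1)\ge p$ requires $t\ge c\sqrt{\log r}-\sqrt5$. Together with $\rho^*\ge1$, this proves the bound.

(4) *The upper bound in (3.1).* Let $\mathsf T_m$ be the Chebyshev polynomial and put $x_j=(r+1-2j)/(r-1)$. On patterns with $j$ violations define

$$
V=\frac{\mathsf T_m(x_0)-\mathsf T_m(x_j)}{\mathsf T_m(x_0)-1}.
$$

Since $\mathsf T_m(x_0)\ge1+2m^2/(r-1)$, this majorant vanishes for $j=0$ and is at most $1+r/m^2$ otherwise. If $F(z)\ge p$ and $\lambda\ge1$, then (2.2) and (2.3) give

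$$
1-L_{m,1}(\lambda z)\le(1+r/m^2)e^{-c(\lambda-1)^2}.
$$

This is at most $1-p$ for the asserted value of $\lambda$.

(5) *The upper bound in (3.2).* Let $U_m(z)\ge p$ and $X_i=\xi_i/z_i$. For every $m$-element set $I$ we have $P(\max_IX_i\le1)\ge p$, and so $\mathbb E\max_IX_i\le C$.

Build $I$ by repeatedly adding a variable farthest in $L^2$ from those already chosen. If $\varepsilon$ is the final covering radius, the chosen variables are $\varepsilon$-separated. Hence $\varepsilon\le C/\sqrt{\log(m+1)}$, by Sudakov's inequality for $m\ge2$ and by the variance bound for $m=1$. Consequently $\mathbb E\max_iX_i\le C+\varepsilon\sqrt{2\log r}$, and (2.3) completes the proof. □

## 4 The Use of Hunter's Bound at Several Levels

For $E_i=\{\xi_i>y_i\}$, Hunter's lower bound for $F(y)$ is

$$
H(y)=1-\sum_iP(E_i)+\max_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}P(E_i\cap E_j),
$$

where $\mathcal T$ ranges over the spanning trees on $\{1,\dots,r\}$. If $y\le z$, it is also a lower bound for $F(z)$.

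We use the majorizing measure theorem (Talagrand (1987); Talagrand (2021), Theorem 2.10.1) in the following form. For a finite centered normal family $(X_i)$ with $L^2$ distance $d$, there are index sets $D_n$ with $|D_n|\le2^{2^n}$ such that

$$
\max_i\sum_{n\ge1}2^{n/2}d(i,D_n)\le C\,\mathbb E\max_iX_i. \tag{4.1}
$$

Expressing chaining by one spanning tree with edge lengths is known; see the chaining trees of Borst, Dadush, Olver and Sinha (2021). We only add the connection with $H$ and the count of levels.

**Theorem 4.1** *Let $1\le j\le K$ and*

$$
\lambda=\frac{CK}{K-j+1}(\log r)^{1/(2j)},
$$

*with $C$ sufficiently large. If $F(z)\ge p$, there are $k_i\in\{1,\dots,K\}$ such that $y_i=k_i\lambda z_i/K$ satisfies $H(y)\ge p$. Consequently, for $m\ge2$,*

$$
\rho(r,m,K)\le C\min\{K(\log r)^{1/(2K)},\ (\log r)^{1/K}\}. \tag{4.2}
$$

**Proof of Theorem 4.1:** Put $X_i=\xi_i/z_i$ and $X_0=0$. By (2.3), $\mathbb E\max_iX_i\le C$. Let $n^*$ be the least integer with $2^{2^{n^*}}\ge r+1$, and let $s=\lceil n^*/j\rceil$.

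Set $S_0=\{0\}$, $S_k=D_{ks}$ for $0<k<j$, and $S_j=\{0,\dots,r\}$. Let $\pi_k(i)$ be a point of $S_k$ nearest to $i$, with $\pi_j(i)=i$. The triangle inequality and (4.1) give

$$
\sum_{k=1}^j2^{ks/2}d(\pi_{k-1}(i),\pi_k(i))\le C2^{s/2}\le C(\log r)^{1/(2j)}. \tag{4.3}
$$

Choose $u=u(p)$ such that $\sum_{n\ge1}(4e^{-u^2/2})^{2^n}\le1-p$. For $a\in S_{k-1}$ and $b\in S_k$, draw an arc of type $k$ from $a$ to $b$, of length

$$
1+\lfloor Ku2^{ks/2}d(a,b)/\lambda\rfloor.
$$

Let $k_i$ be the length of a shortest path from $0$ to $i$. By (4.3) and the choice of $\lambda$, we have $k_i<j+(K-j+1)$. Thus $1\le k_i\le K$ for $i\ge1$.

Take a shortest path tree rooted at $0$, and put $E_0=\emptyset$. For a tree arc $(a,b)$ of type $k$,

$$
P(E_b\setminus E_a)\le P\big(X_b-X_a>(k_b-k_a)\lambda/K\big)\le e^{-u^22^{ks}/2}.
$$

There are at most $4^{2^{ks}}$ arcs of type $k$, so the sum of these probabilities over the tree is at most $1-p$. This sum equals $\sum_iP(E_i)$ minus the sum of $P(E_a\cap E_b)$ over the forest obtained by deleting $0$. Completing the forest to a spanning tree gives $H(y)\ge p$.

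For $\Theta=\{1/K,2/K,\dots,1\}$, Hunter's inequality applies to every feasible solution of (2.1) at the point $\lambda z$. Hence $L_{m,K}(\lambda z)\ge p$. The choices $j=K$ and $j=\lceil K/2\rceil$ give (4.2). □

Taking $K\ge\log\log r$ shows that the safe problem

$$
\min c^Tx\quad\text{subject to}\quad Tx\ge y,\quad H(y)\ge p,\quad x\ge0
$$

has optimum value at most $C$ times that of (1.1). By Theorem 3.1, this fails without the auxiliary vector $y$, even for Boolean bounds of order $r^{1/2-\delta}$.

## 5 A Lower Bound for Schemes with Several Levels

Put

$$
\gamma=(288m)^{-2},\qquad Q=48K/\gamma.
$$

**Theorem 5.1** *For all $m,K\ge1$,*

$$
\rho(r,m,K)\ge c\,Q^{-2K}(\log r)^{1/(2K)}. \tag{5.1}
$$

*Hence, for fixed $m\ge2$ and $K\ge1$, the loss $\rho(r,m,K)$ has exact order $(\log r)^{1/(2K)}$.*

The example is indexed by the leaves of a tree of depth $K$. We move smaller and smaller subtrees across successive thresholds, and show that a majorant cannot grow much at any move.

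The argument of Section 3 does not suffice here. A subtree that straddles a threshold reveals more than one bit about its position, so the expectation of a majorant is no longer a polynomial in one probability. The first lemma allows the exact position above a barrier to be revealed.

Let $n$ be an integer such that $n\varphi(A)=1$ with $A\ge20$. Let $\tilde g$ be a standard normal variable conditioned on $[-2A,2A]$. Its density there is $\zeta\varphi$, with $1\le\zeta\le2$, and $P(\tilde g>A)\le2/(nA)$.

For $-1\le u\le A/2$, let $\mu_u$ be the probability measure with density $\zeta\varphi(x+A-u)$ on $(0,A/2]$ and its remaining mass at $0$. It arises from the law of $(u-A+\tilde g)^+$ by moving mass at most $2/(nA)$ to the atom at $0$, which already has mass at least $1/2$. Therefore

$$
\mu_u^{\otimes j}\le2\,\operatorname{Law}\big((u-A+\tilde g)^+\big)^{\otimes j},\qquad j\le n. \tag{5.2}
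$$

**Lemma 5.2** *Let $G\ge0$ be a bounded measurable $m$-local function on $[0,A/2]^n$. Put*

$$
h(u)=\int G\,d\mu_u^{\otimes n},\qquad B=\int_{-1}^{A/2}h(u)\,du,\qquad u^*=\gamma A/2.
$$

*Then*

$$
\int_{u^*-1}^{u^*}h(u)\,du\le G(0)+2Be^{-\gamma A^2/72}.
$$

**Proof:** For $S\subset\{1,\dots,n\}$, let $G_S$ be $G$ with the coordinates outside $S$ set to $0$. Put $\Delta_S=\sum_{U\subset S}(-1)^{|S\setminus U|}G_U$. Then $G=\sum_S\Delta_S$, and $\Delta_S$ vanishes if $|S|>m$ or if $x_i=0$ for some $i\in S$. Thus

$$
h(u)-G(0)=\sum_{1\le|S|\le m}\int_{(0,A/2]^S}\Delta_S(x)\prod_{i\in S}\zeta\varphi(x_i+A-u)\,dx. \tag{5.3}
$$

This formula extends $h$ to an entire function.

For $s\in[-1,0]$ let $w=\mu_s((0,A/2])$, so that $w\le1/(10n)$. Since $|\Delta_S|\le\sum_{U\subset S}G_U$,

$$
\begin{aligned}
\sum_S\int_{(0,A/2]^S}|\Delta_S|\,d\mu_s^{\otimes S}
&\le\sum_U(1+w)^{n-|U|}\int_{(0,A/2]^U}G_U\,d\mu_s^{\otimes U}\\
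&\le\Big(\frac{1+w}{1-w}\Big)^nh(s)\le2h(s).
\end{aligned}\tag{5.4}
$$

The term $S=\emptyset$ shows that $G(0)\le2B$. If $B=0$ there is nothing to prove. Otherwise consider the subharmonic function

$$
\psi(u)=\log\Big|\frac1{2B}\int_{-1}^0\big(h(u+s)-G(0)\big)\,ds\Big|.
$$

We have $\varphi(b-u)=\varphi(b)e^{bu-u^2/2}$, and $b=x_i+A-s$ lies in $[A,7A/4]$. So (5.3) and (5.4) give

$$
\psi(u)\le\max_{1\le j\le m}\ \max_{A\le b\le7A/4}\ j\operatorname{Re}(bu-u^2/2).
$$

In the disc $|u|\le A/2$ we now have three estimates:

- $\psi\le mA^2$ everywhere.
- $\psi(u)\le-A|u|/4$ if $2\pi/3\le|\arg u|\le\pi$.
- $\psi\le0$ on $[0,A/2]$, because there both $\int_{u-1}^uh$ and $G(0)$ lie in $[0,2B]$.

Consider either of the two sectors between the positive axis and the rays $\arg u=\pm2\pi/3$. On its straight sides $\psi\le0$. The map $v=(2u/A)^{3/2}$ takes it onto a unit half-disc. There the harmonic measure of the semicircle is $\frac2\pi\big|\arg\frac{1+v}{1-v}\big|\le\frac4\pi|v|$. By the maximum principle, on the whole circle $|u|=\gamma A$ we have

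$$
\psi\le\frac4\pi mA^2(2\gamma)^{3/2}\le4m\gamma^{3/2}A^2=\frac{\gamma A^2}{72}.
$$

On one third of this circle, $\psi\le-\gamma A^2/4$. The point $u^*$ lies at half the radius, where the Poisson kernel is at least one third of the uniform density. That arc therefore has harmonic measure at least $1/9$ at $u^*$, and

$$
\psi(u^*)\le\frac{\gamma A^2}{72}-\frac{\gamma A^2}{36}=-\frac{\gamma A^2}{72}.\qquad\square
$$

The second lemma allows us to prescribe the position of one coordinate.

**Lemma 5.3** *Let $x_1,\dots,x_n$ be independent with law $\mu$, where $\mu(\{0\})\ge1/2$. Let $G\ge0$ be bounded, measurable, symmetric and $m$-local. If $\mu(I)\ge1/n$, then*

$$
\mathbb E[G\mid x_1\in I]\le10m^2\,\mathbb EG.
$$

**Proof:** For $0\le s\le1/n$, the measure $\mu+s(\delta_0-\mu(\cdot\mid I))$ is a probability measure bounded by $(1+2/n)\mu$. The integral $q(s)$ of $G$ under its $n$-fold product is a polynomial of degree at most $m$, with values in $[0,e^2\mathbb EG]$. Markov's inequality, applied to $q-e^2\mathbb EG/2$, gives $|q'(0)|\le e^2m^2n\,\mathbb EG$. By symmetry,

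$$
q'(0)=n\big(\mathbb E[G\mid x_1=0]-\mathbb E[G\mid x_1\in I]\big).
$$

Finally, $\mathbb E[G\mid x_1=0]\le2\mathbb EG$ and $e^2+2<10$. □

**Proof of Theorem 5.1:** There are six steps.

(1) *The example.* Put $\tau=\frac14Q^{-(K+1)/2}(\log r)^{1/(2K)}$. If $\tau<2$, then (5.1) follows from $\rho\ge1$. So assume $\tau\ge2$.

Let $A_0=1$. For $k=1,\dots,K$ choose an integer $n_k$ such that the positive solution of $n_k\varphi(A_k)=1$ satisfies

$$
\tau Q^kA_{k-1}\le A_k\le2\tau Q^kA_{k-1}.
$$

Define

$$
a_k=Q^{-k},\qquad\varepsilon_k=a_k/A_k,\qquad R_k=2\sum_{k<j\le K}a_j\le4a_{k+1}.
$$

For $k\ge1$ we then have $A_k\ge Q\tau/\varepsilon_{k-1}\ge2Q^k$ and $n_1\cdots n_k\le n_k^2$.

Take a rooted tree of depth $K$ in which each node of depth $k-1$ has $n_k$ children. Attach independent standard normal variables $g_v$ to all nodes. The *value* of the root is its own variable. The value of a node $v$ of depth $k\ge1$ is the value of its parent plus $\varepsilon_kg_v$. The components of $\xi$ are the values of the leaves.

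To *truncate* a variable of depth $k\ge1$ means to condition it on $|g_v|\le2A_k$. The probability that any of these conditions fails is at most $\sum_kn_k^2e^{-2A_k^2}<1/2$. Thus truncating any collection of variables multiplies their joint density by at most $2$. If all variables below a node of depth $k$ are truncated, its leaves lie within $R_k$ of its value.

Fix $0<t\le\tau$ and any $\Theta$ with $|\Theta|\le K$, and take $z=t\mathbf1$. All axes then have the same thresholds. There are at most $K$ of them, and $t$ is one of them. Let $V$ be a majorant and $E=\mathbb EV$. In steps (2)–(5) we prove that

$$
E\ge Q^{-K}. \tag{5.5}
$$

(2) *The induction.* We construct cells $J_0<J_1<\cdots$ and majorants $V_k$ on the patterns of a subtree rooted at depth $k$. Write $V_k(J)$ for the value of $V_k$ when all leaves lie in the cell $J$. Let $f_k(y)$ be the expectation of $V_k$, without truncation, when the root of the subtree has value $y$. We maintain

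$$
|J_k|\ge4a_{k+1},\qquad V_k(J_k)\le26K(20m^2)^kE,\qquad B_k:=\int_{-2}^tf_k(y)\,dy\le e^{4\tau^2/\varepsilon_k^2}E. \tag{5.6}
$$

Start with $V_0=V$. The interval $(-1,0)$ contains an open interval of length $1/K$ that is free of thresholds. Let $J_0$ be the cell containing it.

The root falls in the middle third of this interval with probability at least $\varphi(1)/(3K)\ge1/(13K)$. Since $R_0\le1/(3K)$, all leaves lie in $J_0$ with probability at least $1/(26K)$. Hence $V_0(J_0)\le26KE$. Also $B_0\le\sqrt{2\pi}e^{\tau^2/2}E$. So (5.6) holds for $k=0$.

We stop when $J_k$ lies above $t$. There are at most $K+1$ cells, so this happens for some $k\le K$. At that point $V_k(J_k)\ge1$, and (5.6) gives (5.5).

It remains to pass from $k-1$ to $k$ when $J_{k-1}$ has upper endpoint $\theta\in(-1,t]$. We may assume that $V_{k-1}$ is invariant under permutations of its $n_k$ child subtrees, since averaging over them changes nothing in (5.6). We use the lemmas with $n=n_k$ and $A=A_k$.

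(3) *The next cell and the next majorant.* Put $\beta=\theta-R_k$. The interval $(\theta,\theta+\gamma a_k/4)$ contains at most $K-1$ thresholds. It therefore contains a threshold-free open interval of length $\gamma a_k/(4K)=12a_{k+1}$. Let $J_k$ be the cell containing this interval, and write the open middle third of the interval as $\beta+\varepsilon_kI$. Then

$$
|I|=4A/Q\ge1,\qquad I\subset(0,\gamma A/3]\subset(0,u^*-1].
$$

It follows that $\mu_u(I)\ge\varphi(A)=1/n$ for $u^*-1\le u\le u^*$.

Give a child the value $\beta+\varepsilon_kx$ and truncate all variables below it. Then:

- If $x\in I$, all its leaves lie in $J_k$, because $R_k\le4a_{k+1}$.
- If $-3A-1\le x\le0$, all its leaves lie in $J_{k-1}$, because $2R_k+3a_k+\varepsilon_k<4a_k\le|J_{k-1}|$.

Let $\nu_u$ be the law of this child's pattern when $x$ has law $\mu_u$. For $-1\le u\le A/2$ put $y(u)=\beta+\varepsilon_k(u-A)$, which lies in $[-2,t]$.

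If the parent has value $y(u)$, a truncated child has $x=u-A+\tilde g\ge-3A-1$. By the second observation above, replacing $x$ by $x^+$ does not change its pattern. Combining (5.2) with the factor $2$ for truncation, we obtain, for $j\le n$,

$$
\nu_u^{\otimes j}\le4\operatorname{Law}\big(\text{patterns of }j\text{ untruncated child subtrees}\mid\text{parent value }y(u)\big). \tag{5.7}
$$

Define $V_k$ on the patterns $\omega$ of the first child subtree by averaging over the other children:

$$
V_k(\omega)=\int_{u^*-1}^{u^*}\int V_{k-1}(\omega,\omega')\,d\nu_u^{\otimes(n-1)}(\omega')\,du.
$$

This function is nonnegative, $m$-local and at least $1$ on violating patterns, so it is a majorant.

(4) *The estimate of $B_k$.* Given the parent value $y(u)$, the value of the first child has density at least $(\varepsilon_k\sqrt{2\pi})^{-1}e^{-2\tau^2/\varepsilon_k^2}$ on $[-2,t]$. Its subtree is conditionally independent of the other subtrees. By (5.7) with $j=n-1$,

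$$
B_k\le4\sqrt{2\pi}\,e^{2\tau^2/\varepsilon_k^2}\,\varepsilon_k\int_{u^*-1}^{u^*}f_{k-1}(y(u))\,du\le e^{3\tau^2/\varepsilon_k^2}B_{k-1}.
$$

Since $\varepsilon_k\le\varepsilon_{k-1}/2$, the last inequality in (5.6) follows.

(5) *The estimate of $V_k(J_k)$.* Let $G(x_1,\dots,x_n)$ be the expectation of $V_{k-1}$ when the children have values $\beta+\varepsilon_kx_i$ and all deeper variables are truncated. This function is bounded, nonnegative and symmetric. It is $m$-local, because $m$ leaves involve at most $m$ children. Moreover $G(0)=V_{k-1}(J_{k-1})$.

By (5.7), $h(u)\le4f_{k-1}(y(u))$, so $B\le4B_{k-1}/\varepsilon_k$. Let $\mathbb E_u$ denote expectation under $\mu_u^{\otimes n}$. Lemma 5.3 and then Lemma 5.2 give

$$
\begin{aligned}
V_k(J_k)&=\int_{u^*-1}^{u^*}\mathbb E_u[G\mid x_1\in I]\,du\\
&\le10m^2\Big(V_{k-1}(J_{k-1})+\frac8{\varepsilon_k}e^{-\gamma A^2/72}B_{k-1}\Big).
\end{aligned}
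$$

Since $A\ge Q\tau/\varepsilon_{k-1}$, we have $B_{k-1}\le e^{4A^2/Q^2}E\le e^{\gamma A^2/144}E$. Since $A\ge2Q^k$ and $\gamma A\ge96$, we also have

$$
8/\varepsilon_k=8AQ^k\le4A^2\le e^{2A/3}\le e^{\gamma A^2/144}.
$$

Therefore $V_k(J_k)\le10m^2(V_{k-1}(J_{k-1})+E)$. This completes the induction and proves (5.5).

(6) *Independent copies.* By (2.2) and (5.5), some feasible solution of (2.1) gives probability at least $1/N$ to the violating patterns, where $N=Q^K$.

Now let $\xi$ consist of $N$ independent copies of the tree. The product of $N$ such solutions is feasible for the enlarged problem. Its objective value is at most $(1-1/N)^N\le1/e$. The vector $\xi$ does not depend on $t$ or $\Theta$. Hence

$$
L_{m,K}(t\mathbf1)\le1/e<p\qquad\text{for all }0<t\le\tau. \tag{5.8}
$$

Since $N\le n_1$, the number of nodes of depth $k\ge1$ is at most $n_k^3\le e^{2A_k^2}$. Furthermore,

$$
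2A_K^2\le2(2\tau)^{2K}Q^{K(K+1)}\le\log r.
$$

So there are at most $r$ leaves. We repeat a component to obtain exactly $r$. This preserves (5.8), because the component can be repeated in each feasible solution too.

Applying (2.3) separately at each depth gives

$$
\mathbb E\max_i\xi_i\le\sqrt{2K\log Q}+2\sum_{k=1}^Ka_k\le2Q.
$$

All variances are at most $2$, so $F(CQ\mathbf1)\ge p$. Comparison with (5.8) gives $\rho(r,m,K)\ge\tau/(CQ)$. This implies (5.1), since $(K+3)/2\le2K$. □

These are worst-case results for large $r$, and they do not conflict with the good numerical accuracy that Prékopa reported for low-order bounds.

Two gaps remain. The two sides of (3.1) can differ in order when $r/m^2$ is at most a power of $\log r$. The bounds (4.2) and (5.1) need not match when $m$ or $K$ grows with $r$. For fixed $m\ge2$ they show that $O(\log\log r)$ levels suffice for a bounded loss, and that $\Omega\big(\sqrt{\log\log r/\log\log\log r}\big)$ levels are necessary. We have not determined the exact order of this number.
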